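# The cost of optimal play in a two-player switching game: a square-root law and a Walsh diffusion limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the players of a zero-sum switching game pay when they play optimally. The state is a geometric Brownian motion with regime-dependent coefficients, the profit is $x^\gamma$, and the horizon is infinite. Let $\Delta>0$ be the smallest absolute net cost of a loop of switches. For smooth-fit solutions with a bounded number of thresholds, the expected discounted number of switches is $O(\Delta^{-1/2})$ as $\Delta\to0$. For a single player it is $O(\Delta^{-1/3})$.

We then solve explicitly a class of games with two regimes per player in which both players act on the dynamics. As the minimizer's round-trip cost decreases to the maximizer's, the value converges while each player's payments tend to infinity. One explicit inequality decides which of the two rates holds, and we compute the constants. The square-root case persists on an open set of strictly positive costs. In that case the optimal play, started at the limiting threshold, converges in law to a Walsh diffusion with three rays, and no subsequence converges in probability.

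**AMS Classification subjects:** 91A15; 93E20; 60G40; 60J60; 49L25.

## 1. Introduction

In a switching game, two opponents steer one stochastic system by changing their operating regimes, and every change has a price. One may think of a producer who changes technology to raise the growth of a profit flow, and of a rival who changes his own to lower it. We consider the payoff

$$J=\mathbb E\Big[\int_0^\infty e^{-rt}X_t^\gamma\,dt-\sum_{\text{switches of I}}e^{-r\tau}c_{ik}+\sum_{\text{switches of II}}e^{-r\tau}\chi_{jl}\Big],\qquad 0<\gamma<1. \tag{1.1}$$

Here $X$ is a geometric Brownian motion whose coefficients depend on the current pair of regimes. Player I maximizes $J$ and player II minimizes it.

The quasi-variational inequalities of switching games were studied by Ishii and Koike [13], Tang and Hou [16], Djehiche, Hamadène, Morlais and Zhao [5], and El Asri and Mazid [6]. Hamadène, Martyr and Moriarty [11] proved a verification theorem. The standard hypothesis of this theory is that there is *no free loop*: along a cycle of switches, the costs of the two players never cancel.

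Explicit one-player solutions are due to Ly Vath and Pham [14] and to Pham, Ly Vath and Zhou [15]. El Asri and Paka [7] solved (1.1) with two regimes per player when the dynamics depend on the regime of at most one player. In [8] they treat several configurations with three regimes.

These works determine the value and the strategies. The sum paid by each player enters [7] through an integrability assumption, its hypothesis [H4]. We ask how large this sum is. A single player with non-negative costs never pays more than he can gain in profit. In a game, the same argument controls only the *difference* between the two players' payments. We prove three results.

* **Upper bounds (Theorem 3.1).** For any number of regimes and costs of either sign, a solution with $T$ thresholds produces at most of order $(1+T)\Delta^{-1/2}$ discounted switches as the loop gap $\Delta$ tends to zero. For one player the exponent is $1/3$, in agreement with Dixit's cube-root law of hysteresis [4].
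* **Sharpness (Theorems 4.1 and 5.1).** The exponent $1/2$ is attained with two regimes per player, on an open set of diffusion coefficients. Three thresholds merge at speed $\sqrt\Delta$. A round trip still costs each player a non-vanishing amount, so the payments are unbounded although the value stays bounded.
* **The limiting play (Theorem 5.2).** In this square-root case the pure threshold strategies become random in the limit. The play converges in law to a Walsh diffusion with three rays and explicit weights. By Tsirelson's theorem [17, 2], it cannot converge in probability.

To our knowledge, neither the square-root law nor the Walsh limit has been observed in optimal switching. Walsh's process [3] arises as a queueing limit in Atar and Cohen [1], and it is the given state process of a stopping game in Hobson and Liu [12]. Here it is created by the players, from a state driven by one real Brownian motion.

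Section 2 sets up the model. Section 3 introduces the switching regions and proves the upper bounds. Section 4 contains the explicit solution, and Section 5 studies it near a free loop. Section 6 works out an example.

## 2. Problem formulation, assumptions and preliminary results

### 2.1 Problem formulation

The players have finite sets of regimes $\mathcal D_1$ and $\mathcal D_2$. We write $s=(i,j)$ for a *pair* of regimes and $n=|\mathcal D_1||\mathcal D_2|$. A *move* $s\to s'$ changes exactly one coordinate. Its signed cost is

$$g\big((i,j),(k,j)\big)=c_{ik}\quad\text{(move of I)},\qquad g\big((i,j),(i,l)\big)=-\chi_{jl}\quad\text{(move of II)}.$$

Let $W$ be a real Brownian motion and $\mathbb F$ its completed filtration. A *play* is an adapted sequence of moves $s_{k-1}\to s_k$ made at stopping times $0\le\tau_1\le\tau_2\le\dots\le\infty$. We denote the current pair by $I_t$, and

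$$dX_t=b_{I_t}X_t\,dt+\sigma_{I_t}X_t\,dW_t .$$

The quantity we study is

$$\mathcal N=\mathbb E\sum_{k\ge1}e^{-r\tau_k}.$$

A play is *admissible* if $\mathcal N<\infty$. We write $\Pi_{\rm I}$ and $\Pi_{\rm II}$ for the expectations of the two sums in (1.1).

### 2.2 Assumptions

Put $\psi_s=\gamma b_s-\frac12\gamma(1-\gamma)\sigma_s^2$ and $a_s=\gamma^2\sigma_s^2$.

**[H1]** For every $s$, $\sigma_s>0$ and $r>\max(0,\psi_s)$.

**[H2]** The costs are real constants with $c_{ii}=0$ and $c_{ik}<c_{ij}+c_{jk}$ for $j\ne i,k$. The same holds for $\chi$.

**[H3]** A *loop* is a sequence of moves $s_0\to\dots\to s_m=s_0$ with $s_1,\dots,s_m$ distinct. The *loop gap*

$$\Delta=\min_{\text{loops}}\Big|\sum_{k=1}^m g(s_{k-1},s_k)\Big|$$

is positive.

Let $\Phi\ge0$ be the largest negative part of a cost $c_{ik}$ or $\chi_{jl}$, and put $\omega(y)=y+\Phi$.

### 2.3 Preliminary results

We work with $Y=X^\gamma$, which satisfies $dY=\psi_IY\,dt+\sqrt{a_I}\,Y\,dW$ and starts at $y$. Set

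$$\mathcal L_sw=\psi_syw'+\tfrac12a_sy^2w'',\qquad F_sw=rw-\mathcal L_sw-y .$$

Then $(r-\mathcal L_s)y^m=q_s(m)y^m$, where

$$q_s(m)=r-\psi_sm-\tfrac12a_sm(m-1)=\tfrac12a_s(\beta_s^+-m)(m-\beta_s^-),\qquad \beta_s^-<0,\quad\beta_s^+>1. \tag{2.1}$$

Staying in $s$ for ever is worth $K_sy$, with $K_s=1/q_s(1)$. These are the constants $K_{ij}$ of [7], whose exponents are $m_{ij}^\pm=\gamma\beta_{ij}^\pm$.

We use three standard consequences of Itô's formula.

* In any admissible play, the expected discounted profit lies in $[K_{\min}y,K_{\max}y]$.
* If $q_s(m)\ge0$ for all $s$, then $e^{-rt}Y_t^m$ is a supermartingale.
* In a fixed pair $s$, the expected discount factor until $Y$ hits $y'$ is $(y/y')^{\beta_s^+}$ for $y\le y'$, and $(y/y')^{\beta_s^-}$ for $y\ge y'$.

## 3. Quasi-variational inequalities, switching regions and the number of switches

Let $M_{ij}v=\max_{k\ne i}(v_{kj}-c_{ik})$ and $N_{ij}v=\min_{l\ne j}(v_{il}+\chi_{jl})$. The switching and continuation regions are

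$$S^\xi_s=\{v_s=M_sv\},\qquad S_s^\eta=\{v_s=N_sv\},\qquad \mathcal C_s=(0,\infty)\setminus(S_s^\xi\cup S_s^\eta).$$

A move $s\to s'$ is *tight* at $y$ if $v_{s'}(y)-v_s(y)=g(s,s')$.

**Definition 3.1.** A *threshold solution* is a family of functions $v_s\in C^1(0,\infty)$, bounded by a multiple of $1+y$, together with $T<\infty$ points called thresholds. On each complementary interval, every $v_s$ is $C^2$, with one-sided limits of $v_s''$ at the thresholds, and every move is tight everywhere or nowhere. Moreover,

$$M_sv\le v_s\le N_sv,\qquad F_sv_s\le0\ \text{ off }S_s^\xi,\qquad F_sv_s\ge0\ \text{ off }S_s^\eta. \tag{3.1}$$

This is the kind of solution sought in [7]. Conditions (3.1) imply the Isaacs system

$$\max\{\min[F_sv_s,\ v_s-M_sv],\ v_s-N_sv\}=0$$

and its min–max counterpart.

In this section, $C$ and the constants in $O(\cdot)$ depend only on $n$, $r$ and the $(\psi_s,a_s)$. They do not depend on the costs or on $T$.

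**Lemma 3.1.** *There is at most one threshold solution. It satisfies*

$$K_{\min}y-\Phi\le v_s\le K_{\max}y+\Phi,\qquad |yv_s'|+|y^2v_s''|\le C\omega. \tag{3.2}$$

**Proof.** We first prove comparison, by the usual loop argument (see [13] and [6, Lemma 4]). Let $u$ and $w$ be $C^1$, piecewise $C^2$ families of linear growth such that

* $u_s\le N_su$, and $F_su_s\le0$ where $u_s>M_su$;
* $w_s\ge M_sw$, and $F_sw_s\ge0$ where $w_s<N_sw$.

Choose $m>1$ and $m'<0$ at which all the $q_s$ are positive. If $u\le w$ fails, then for small $\varepsilon$ the function $h_s=u_s-w_s-\varepsilon(y^m+y^{m'})$ has a positive maximum at some $(s,\bar y)$.

If $u_s\le M_su$ or $w_s\ge N_sw$ at $\bar y$, some move satisfies $u_{s'}-u_s\ge g(s,s')\ge w_{s'}-w_s$ there. By maximality both inequalities are equalities, and $(s',\bar y)$ is again a maximizer. By [H3] this cannot be repeated for ever. So at some maximizer $(r-\mathcal L_s)h_s\le0$ near $\bar y$, which is impossible at a positive maximum. Hence $u\le w$.

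Uniqueness follows. Comparison with $K_{\max}y+\max_k(-c_{ik})$ and with $K_{\min}y+\min_l\chi_{jl}$ gives the first part of (3.2).

Now use the variable $z=\log y$, with $\partial=d/dz$, and put

$$\mu_s=\psi_s-\tfrac12a_s,\qquad \Gamma_s=\frac2{a_s}\big(rv_s-\mu_s\partial v_s-e^z\big).$$

Then $F_sv_s=\frac12a_s(\Gamma_s-\partial^2v_s)$. On an interval without thresholds, following tight moves from $s$ leads, by [H3], to a pair $s'$ with no tight move. There $\partial^2v_s=\partial^2v_{s'}=\Gamma_{s'}$.

With $D=\max_s|\partial v_s|$ we get $|\partial^2v_s|\le C(\omega+D)$. By Gronwall's lemma, $\omega+D$ changes by a bounded factor on unit intervals. Taylor's formula then gives $hD\le C\omega+Ch^2(\omega+D)$ for $h\le1$. A small fixed $h$ yields $D\le C\omega$, and (3.2) follows. We also obtain $|\partial\Gamma_s|\le C\omega$. $\square$

A player *follows* $v$ if all his moves are tight and the play spends zero time in his switching regions.

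**Lemma 3.2.** *Consider an admissible play starting from $(s,y)$. If player I follows $v$, then $J\ge v_s(y)$. If player II follows $v$, then $J\le v_s(y)$.*

**Proof.** Itô's formula for $C^1$, piecewise $C^2$ functions, together with (3.2), gives

$$J=v_s(y)-\mathbb E\int_0^\infty e^{-rt}F_{I_t}v_{I_t}(Y_t)\,dt+\mathbb E\sum_ke^{-r\tau_k}\big[(v_{s_k}-v_{s_{k-1}})(Y_{\tau_k})-g(s_{k-1},s_k)\big]. \tag{3.3}$$

The brackets are bounded. They are non-positive for moves of I, non-negative for moves of II, and zero for tight moves. The conclusion follows from (3.1). $\square$

Accordingly, an *optimal play* is one that waits while $Y\in\mathcal C_I$ and otherwise makes a tight move at once. Ties may be broken by any adapted rule. The next theorem shows in particular that such plays are admissible.

**Remark 3.1.** With non-negative costs, both $v_s(y)$ and the expected profit lie in $[K_{\min}y,K_{\max}y]$. So an optimal play satisfies $|\Pi_{\rm I}-\Pi_{\rm II}|\le(K_{\max}-K_{\min})y$. For a single player this bounds the payments themselves.

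**Theorem 3.1.** *Assume [H1]–[H3], and let $v$ be a threshold solution with $T$ thresholds. Every optimal play starting from $y$ satisfies*

$$\mathcal N\le C(1+T)\Big(1+\Big(\frac{y+\Phi}{\Delta}\Big)^{1/2}\Big).$$

*If all the regions $S_s^\eta$ are empty, in particular if player II has a single regime, then $1/2$ can be replaced by $1/3$.*

**Proof.** Let $Z=\log Y$. By [H3], fewer than $n$ moves are made at any one instant. At positive times, moves are made only at thresholds. Fix a threshold $\zeta$ in the variable $z$. Write $\omega=\omega(e^\zeta)$ and $U=[\zeta-h,\zeta+h]$, where $h\le1$.

*Step 1: two players.* Suppose that the play makes $n$ moves during one stay of $Z$ in $U$. Then it runs through a loop $s_0\to\dots\to s_m$, with the $k$-th move made at some $z_k\in U$.

The function $G_k=v_{s_k}-v_{s_{k-1}}$ has an extremum at $z_k$, so $\partial G_k(z_k)=0$. Also $\sum_kG_k\equiv0$. Hence, by (3.2),

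$$\Delta\le\Big|\sum_kG_k(z_k)\Big|=\Big|\sum_k\big(G_k(z_k)-G_k(\zeta)\big)\Big|\le C\omega h^2. \tag{3.4}$$

*Step 2: one player.* Assume that the $S_s^\eta$ are empty, so that $\partial^2v_s\le\Gamma_s$ everywhere. Suppose that $n^2$ moves are made at positive times during one stay in $U$. Then the successive pairs in which the play *waits* contain a cycle $s_0,s_1,\dots,s_m=s_0$, with $m\le n$. Let $z_k\in U$ be the point of passage from $s_{k-1}$ to $s_k$, and put $z_{m+1}=z_1$.

The function $v_{s_{k-1}}-v_{s_k}$ has a minimum at $z_k$. This point lies in $\mathcal C_{s_k}$ and on the boundary of $\mathcal C_{s_{k-1}}$. Therefore

$$\partial v_{s_{k-1}}(z_k)=\partial v_{s_k}(z_k),\qquad\Gamma_{s_{k-1}}(z_k)\ge\Gamma_{s_k}(z_k).$$

These inequalities close up in a cycle, and $|\partial\Gamma_s|\le C\omega$. So there is a constant $\bar\Gamma$ with $\Gamma_{s_k}=\bar\Gamma+O(\omega h)$ on $U$ for every $k$.

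Put $u_k=\partial v_{s_k}-\bar\Gamma z$ and $\bar u=u_0(z_1)$. For $1\le k<m$, the open segment between $z_k$ and $z_{k+1}$ lies in $\mathcal C_{s_k}$. By induction, $u_k=\bar u+O(\omega h^2)$ on that segment. The same is true for $k=m$, because it holds at both endpoints and $\partial u_m\le C\omega h$ between them.

The total cost of the cycle is therefore

$$\sum_{k=1}^m(v_{s_k}-v_{s_{k-1}})(z_k)=-\sum_{k=1}^m\int_{z_k}^{z_{k+1}}(u_k-\bar u)\,dz=O(\omega h^3).$$

The cycle splits into loops of player I, whose costs are positive by [H2]. Thus

$$\Delta\le C\omega h^3. \tag{3.5}$$

*Step 3: counting.* Take $h=h(\zeta)=\min\{1,\varepsilon(\Delta/\omega)^p\}$, with $p=1/2$ or $p=1/3$ according to the case. Choose the constant $\varepsilon$ so that (3.4), respectively (3.5), fails. Each stay in $U$ then contains fewer than $n^2$ moves at positive times. It suffices to bound $\mathcal N$ uniformly for the play truncated after finitely many moves.

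Choose $\lambda_0\in(0,1]$ with $q_s(-\lambda_0)\ge0$ for all $s$. Then $e^{-rt+mZ_t}$ is a supermartingale for $m=1$ and $m=\pm\lambda_0$. So the first visit to $\zeta$ has expected discount factor at most $\min(1,ye^{-\zeta})$. Each return to $\zeta$ from $\zeta\pm h$ contributes a further conditional factor of at most $e^{-\lambda_0h}$. Hence

$$\mathcal N\le n+n^2\sum_\zeta\frac{\min(1,ye^{-\zeta})}{1-e^{-\lambda_0h(\zeta)}} .$$

Since $\min(1,ye^{-\zeta})\,\omega(e^\zeta)^p\le\omega(y)^p$, the theorem follows. $\square$

## 4. Explicit solution: identical profit functions and no saddle point

Each player now has two regimes. We number the pairs

$$1=(1,1),\qquad2=(2,1),\qquad3=(1,2),\qquad4=(2,2).$$

Single indices refer to pairs, and the costs keep their double indices. We assume

$$K_4\le K_1<K_3<K_2,\qquad a_4\le a_1. \tag{4.1}$$

The matrix $(K_{ij})$ has no saddle point, and the players' interests push them round the loop

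$$1\xrightarrow{\ \rm I\ }2\xrightarrow{\ \rm II\ }4\xrightarrow{\ \rm I\ }3\xrightarrow{\ \rm II\ }1. \tag{4.2}$$

We begin with free returns to regime 1:

$$c_{12}=c>0,\qquad\chi_{12}=c+\delta,\qquad c_{21}=\chi_{21}=0,\qquad\delta>0. \tag{4.3}$$

Here $\Delta=\min(c,\delta)$. Put $\alpha=\beta_1^+$, $\beta=\beta_2^+$, $\theta=-\beta_3^-$, and

$$P_-=K_3+\frac{\theta(\alpha-1)}{\alpha+\theta}(K_3-K_1),\qquad P_+=K_3+\frac{\beta-1}{\beta+\theta}(K_2-K_3),\qquad P_*=\min(P_-,P_+).$$

If $v$ is a threshold solution, then $Lv(\cdot/L)$ is one for the costs multiplied by $L$. We therefore normalize one threshold, $y_3=1$, and compute the costs from a parameter $Q\in(P_*,K_2)$. Let $P=\min(Q,P_-)$ and

$$\varphi_1=K_1y+Ay^\alpha,\qquad\varphi_2=K_2y-\frac{K_2-Q}{\beta}y^\beta,\qquad\varphi_3=K_3y-\frac{P-K_3}{\theta}y^{-\theta}. \tag{4.4}$$

Then $F_k\varphi_k=0$. Write $p_k=\varphi_k'$ and $G=\varphi_2-\varphi_3$. The numbers $A$, $y_1$ and $\hat c$ are defined as follows.

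* **Case (a): $Q\ge P_-$.** Put $A=(P-K_1)/\alpha$. Let $\hat c=\max(\varphi_2-\varphi_1)$, attained at $y_1$.
* **Case (b): $Q<P_-$.** Put $\hat c=G(1)$. Let $A=\max_y(\varphi_2-\hat c-K_1y)y^{-\alpha}$, attained at $y_1$.

In both cases, $y_2$ is the zero of $G'$ in $(1,\infty)$, and $\hat\delta=G(y_2)-\hat c$.

**Theorem 4.1.** *Assume [H1] and (4.1). The objects above are well defined, and $Q\mapsto\hat\delta/\hat c$ is a continuous increasing bijection from $(P_*,K_2)$ onto $(0,\infty)$. For the costs (4.3) with $(c,\delta)=(\hat c,\hat\delta)$, the threshold solution is*

$$v_1=\begin{cases}\varphi_1,&y<y_1,\\ v_2-c,&y\ge y_1,\end{cases}\qquad v_2=\begin{cases}\varphi_2,&y<y_2,\\ \varphi_3+c+\delta,&y\ge y_2,\end{cases}\qquad v_3=v_4=\begin{cases}v_1,&y\le y_3,\\ \varphi_3,&y>y_3.\end{cases}$$

*Its non-empty switching regions are*

$$S_1^\xi=[y_1,\infty),\qquad S_2^\eta=[y_2,\infty),\qquad S_4^\xi=(0,\infty),\qquad S_3^\eta=(0,y_3].$$

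*We have $y_3\le y_1<y_2$ in case (a), and $y_1<y_3<y_2$ in case (b). By scaling, this solves the game for all $c,\delta>0$.*

Thus player I switches when the state rises to $y_1$. Player II switches when it rises to $y_2$, and player I answers at once. When the state falls to $y_3$, player II switches back and a new round begins.

**Proof.** **1. Construction.** In case (a), the definition of $P_-$ says that $\varphi_1$ and $\varphi_3$ are tangent at $1$. The function $p_1$ increases, $p_2$ decreases, and $p_1(1)=P\le Q=p_2(1)$. So $y_1$ is unique and $y_1\ge1$. Also $\hat c>0$, since $K_2>K_1$.

In case (b), $\varphi_2-\hat c$ and $\varphi_3$ are tangent at $1$, and $\hat c>0$ by (4.4). The function maximized in the definition of $A$ tends to $-\infty$ at $0$. Its derivative at $1$ is $\frac{\alpha+\theta}\theta(Q-P_-)<0$. So its maximum over $(0,1]$ is attained at some $y_1<1$, where $\alpha Ay_1^{\alpha-1}=p_2(y_1)-K_1>0$. Then $\varphi_2-\varphi_1$ is strictly concave, with maximum $\hat c$ at $y_1$. Hence this maximizer is global and unique.

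The function $G'$ is strictly concave in $\log y$ and tends to $-\infty$ at infinity. Direct computation gives

$$yG''(y)=(\beta+\theta)\big(p_3(y)-P_+\big)\qquad\text{whenever }G'(y)=0. \tag{4.5}$$

We have $G'(1)=Q-P\ge0$. If $Q=P$, then $Q>P_+$ and so $G''(1)>0$. Therefore $y_2$ exists and is unique, and

$$G'>0\ \text{ on }(1,y_2),\qquad G''(y_2)<0,\qquad p_3(y_2)<P_+. \tag{4.6}$$

In case (a), $p_1>p_3$ on $(1,\infty)$, so $y_1<y_2$. In both cases

$$\hat\delta=\int_1^{y_2}\big(\min(p_1,p_2)-p_3\big)\,dy>0. \tag{4.7}$$

**2. Obstacles.** The functions $v_s$ are $C^1$ and vanish at $0+$. The difference $v_2-v_1$ increases strictly from $0$ to $c$ on $(0,y_1]$ and is constant afterwards. By (4.7), $v_1-v_3$ vanishes on $(0,1]$, increases strictly to $\delta$ on $[1,y_2]$, and is constant afterwards. Since $v_4=v_3$, this gives all the obstacle inequalities and identifies the switching regions.

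**3. Differential inequalities.** If $u$ and $w$ are tangent at $y$, then $F_su-F_sw=-\frac12a_sy^2(u''-w'')$ at that point. We use this repeatedly.

$\star$ *Pairs 1 and 4.* Let $w$ be a $C^1$, piecewise $C^2$ function with $w'>K_1$, equal to $\varphi_1$ on some $(0,\bar y]$ and concave on $[\bar y,\infty)$. Both $v_1$ and $v_4$ have this form.

Put $\Lambda=rw-\psi_1yw'-y$. On $(0,\bar y]$ we have $\Lambda=\frac12a_1y^2\varphi_1''>0$. Beyond $\bar y$ we still have $\Lambda\ge0$. If $\psi_1\le0$, this follows from $w\ge K_1y$ and $w'\ge K_1$. If $\psi_1>0$, it follows from $\Lambda'=w'/K_1-1-\psi_1yw''>0$. Since $\psi_4\le\psi_1$ and $a_4\le a_1$, we obtain

$$F_1w\ge0,\qquad F_4w\ge(\psi_1-\psi_4)\,yw'\ge0. \tag{4.8}$$

$\star$ *Pair 2.* Let $\Psi=F_2(\varphi_3+c+\delta)$. Then $\Psi(y_2)=\frac12a_2y_2^2G''(y_2)<0$, and

$$\Psi'=-(K_2-K_3)q_2(1)+(p_3-K_3)q_2(-\theta).$$

By (2.1), $q_2(m)/(\beta-m)$ is increasing, so $q_2(-\theta)<\frac{\beta+\theta}{\beta-1}q_2(1)$. By (4.6), $0<p_3-K_3<\frac{\beta-1}{\beta+\theta}(K_2-K_3)$ on $[y_2,\infty)$. Hence $\Psi'<0$ and $F_2v_2<0$ on $(y_2,\infty)$.

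$\star$ *Pair 3.* We have

$$y^{-1}F_3\varphi_1=-(K_3-K_1)q_3(1)+Aq_3(\alpha)y^{\alpha-1}.$$

This is monotone and negative at $0+$. So if $F_3\varphi_1$ is negative at a point, it is negative to the left of that point. In case (a), $F_3\varphi_1(1)=-\frac12a_3(\varphi_1''-\varphi_3'')(1)<0$, which settles this case.

In case (b), let $\Psi=F_3(\varphi_2-c)$. Then $\Psi(1)=-\frac12a_3G''(1)<0$, and

$$\Psi'=(K_2-K_3)q_3(1)-(K_2-p_2)q_3(\beta).$$

By (2.1), $q_3(m)/(m+\theta)$ is decreasing, so $q_3(\beta)<\frac{\beta+\theta}{1+\theta}q_3(1)$. On $(0,1]$,

$$0<K_2-p_2\le K_2-Q<K_2-P_+=\tfrac{1+\theta}{\beta+\theta}(K_2-K_3).$$

Hence $\Psi'>0$ and $\Psi<0$ on $[y_1,1]$. Finally $F_3\varphi_1(y_1)<\Psi(y_1)<0$, because $\varphi_1''>\varphi_2''$. This proves (3.1).

**4. Range of the costs.** The numbers $\hat c$, $y_2$ and $\hat\delta$ are continuous in $Q$. As $Q\downarrow P_*$, the limit of $G'$ is negative on $(1,\infty)$, by (4.5) and concavity. So $y_2\to1$, $\hat\delta\to0$, and

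$$\hat c\to c_*:=K_2-K_3-\frac{K_2-P_*}\beta+\frac{P_*-K_3}\theta>0 .$$

As $Q\uparrow K_2$, $\hat c$ stays bounded, while $y_2$ and $G(y_2)$ tend to infinity. So $\hat\delta/\hat c$ takes every positive value. It takes each value once, because the threshold solution is unique and $Q=v_2'(y_3)$ is invariant under scaling. $\square$

When $P_-<P_+$, the same cycle occurs with four strictly positive costs.

**Proposition 4.1.** *Assume [H1], (4.1), $K_4<K_1$ and $P_-<P_+$. Put $c=c_{12}$ and $\delta=\chi_{12}+\chi_{21}-c_{12}-c_{21}$. There is $\eta_0>0$ such that, whenever*

$$0<\chi_{21}<\eta_0c_{21},\qquad c_{21}<\eta_0c,\qquad0<\delta<\eta_0c,$$

*there is a threshold solution with thresholds $y_5<y_4<y_3<y_1<y_2$. Its non-empty switching regions are*

$$S_1^\xi=[y_1,\infty),\qquad S_2^\eta=[y_2,\infty),\qquad S_4^\xi=[y_4,\infty),\qquad S_3^\eta=[y_5,y_3].$$

**Proof.** **1. The three upper thresholds.** Normalize $y_3=1$. Use (4.4) with

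$$P=P_--\frac{\alpha\theta}{\alpha+\theta}\chi_{21},\qquad A=\frac{P-K_1}\alpha,\qquad Q=P+\varepsilon .$$

Then $\varphi_3$ is tangent to $\varphi_1+\chi_{21}$ at $1$. Define $y_1$, $y_2$ and $\hat c$ as in case (a), and define $\hat\delta$ by the integral (4.7).

Since $P_-<P_+$, these quantities extend smoothly in $(\chi_{21},\varepsilon)$ to a neighbourhood of $(0,0)$, where $\hat c=c_*$. Moreover $\hat\delta$ vanishes for $\varepsilon=0$ and is positive for $\varepsilon>0$. The implicit function theorem gives $\chi_{21}$ as a function of $\varepsilon$ and of the prescribed ratio $\chi_{21}/c$. The intermediate value theorem then gives a small $\varepsilon$ with the prescribed ratio $\delta/c$.

We have $G(y_2)=c+\delta-\chi_{21}=\chi_{12}-c_{21}$. Define $v_1$ and $v_2$ as in Theorem 4.1, with this constant in place of $c+\delta$. The proofs for pairs 1 and 2 are unchanged.

**2. The two lower thresholds.** Let

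$$D=\max_{(0,1]}\,(K_3y-\varphi_1-\chi_{21})\,y^{-\beta_3^+},\qquad E=\max_{(0,1]}\,(\varphi_1-K_4y+\chi_{21}-c_{21})\,y^{-\beta_4^+},$$

and let $y_5$ and $y_4$ be the respective smallest maximizers.

Both functions have the form $(u(y)-t)y^{-m}$, with $m>1$, $t>0$ small, $u(0)=0$ and $u'(0)>0$. The maximum is of order $t^{1-m}$, so the maximizers are of order $t$. Hence $D,E>0$ and $y_5<y_4<1$ when $\eta_0$ is small. Set

$$v_3=\begin{cases}K_3y-Dy^{\beta_3^+},&y<y_5,\\ \varphi_1+\chi_{21},&y_5\le y\le1,\\ \varphi_3,&y>1,\end{cases}\qquad v_4=\begin{cases}K_4y+Ey^{\beta_4^+},&y<y_4,\\ v_3-c_{21},&y\ge y_4.\end{cases}$$

These functions are $C^1$. The second-order conditions at the maximizers give $F_3v_3(y_5+)\le0\le F_4v_4(y_4+)$.

**3. Differential inequalities.** On $(y_5,1)$, the function $F_3v_3$ is convex or decreasing, according to the sign of $q_3(\alpha)$. It is non-positive at both ends, hence throughout.

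On $(y_4,1)$, the function $F_4v_4$ is increasing, since $K_4<K_1$ and $q_4(\alpha)\ge q_1(\alpha)=0$. On $(1,\infty)$, apply (4.8) to the function that equals $\varphi_1$ up to $1$ and $\varphi_3-\chi_{21}$ afterwards. This gives $F_4v_4\ge(\psi_1-\psi_4)K_3-rc_{21}>0$.

**4. Obstacles.** For the four moves in (4.2), the inequalities and their equality cases follow as in Theorem 4.1 and from the definitions of $D$ and $E$. For the move $2\to4$ on $(0,y_4]$, we use that all the $v_s$ are $O(\eta_0)$ there.

The four reverse moves satisfy strict inequalities. For $1\to3$ and $3\to4$, this holds because $v_1-v_3$ and $v_3-v_4$ are $O(\eta_0)$ everywhere. For $2\to1$, it holds because $v_2>v_1$. For $4\to2$, we have $v_4<v_1<v_2$ on $[y_4,\infty)$. On $(0,y_4]$, the function $v_4-v_2$ is convex, zero at $0+$ and negative at $y_4$. $\square$

**Remark 4.1.** In both results, each pair has at most one tight move, so the optimal play is unique. If $K_4<K_1$, the differential inequalities are strict inside the switching regions. By (3.3), a player whose opponent follows $v$ then obtains the value only by following $v$ himself.

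## 5. Optimal play near a free loop

We fix $c_{12}$, $c_{21}$ and $\chi_{21}$, and let $\delta\downarrow0$ by lowering $\chi_{12}$. For small $\delta$ we have $\Delta=\delta$.

By Section 4, the value functions converge, $P$ tends to a limit $P_0$, and $y_2$ and $y_3$ tend to a common limit $y_*$. Under (4.3), $P_0=P_*$ and $y_*=c/c_*$. In Proposition 4.1, $K_3<P_0<P_-$. Throughout this section, the optimal play starts in pair 1 at $y_*$.

### 5.1 Number of switches and payments

When $P_-<P_+$, the limiting slopes of $p_1,p_2,p_3$ at the normalized point $1$ are

$$\kappa_1=(\alpha-1)(P_0-K_1),\qquad\kappa_2=-(\beta-1)(K_2-P_0),\qquad\kappa_3=-(\theta+1)(P_0-K_3).$$

By (4.5) we have $\kappa_2<\kappa_3<0<\kappa_1$. So there is a unique $\nu\in(0,1)$ with

$$\kappa_3=\nu\kappa_1+(1-\nu)\kappa_2. \tag{5.1}$$

**Theorem 5.1.** *Consider the games of Theorem 4.1 or Proposition 4.1, and let $\delta\downarrow0$.*

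1. *If $P_-<P_+$, then*
$$\mathcal N\sim\frac4{\theta+\nu\alpha+(1-\nu)\beta}\left(\frac{\nu(\kappa_1-\kappa_3)\,y_*}{2\delta}\right)^{1/2}.$$

2. *If $P_-\ge P_+$, with the costs (4.3), then*
$$\mathcal N\sim\frac4{\theta+\beta}\left(\frac{H\,y_*}{k\,\delta}\right)^{1/3},\qquad H=(\beta-1)(\theta+1)(K_2-K_3),$$
*where $k=12$ if $P_->P_+$, and $k=3$ if $P_-=P_+$.*

*In both cases $\Pi_{\rm I}\sim\Pi_{\rm II}\sim\frac14(c_{12}+c_{21})\mathcal N\to\infty$. In particular, the exponent $1/2$ in Theorem 3.1 cannot be lowered.*

**Proof.** We use a renewal argument, as in [15] and [7, Section 5]. Put $\ell=\log(y_2/y_3)$ and $\ell_1=\max\{0,\log(y_1/y_3)\}$.

Between two moves $2\to4$, the process $\log Y$ falls by $\ell$ in pair 3, rises by $\ell_1$ in pair 1, and rises by $\ell-\ell_1$ in pair 2. The expected discount factor of one round is therefore

$$\rho=\exp\big(-\theta\ell-\alpha\ell_1-\beta(\ell-\ell_1)\big).$$

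The expected discount factor of the first move $2\to4$ tends to $1$, and the four moves occur in cyclic order. So each of them has expected discounted count $\sim1/(1-\rho)$. This proves the statement on the payments and gives $\mathcal N\sim4/(1-\rho)$. It remains to estimate $\ell$ and $\ell_1$ from (4.7), where $\hat\delta=\delta/y_3\sim\delta/y_*$.

$\star$ *Case $P_-<P_+$.* Let $\varepsilon=Q-P$. At the point $1$ we have $p_1=p_3=p_2-\varepsilon$. Hence

$$\ell_1\sim\frac\varepsilon{\kappa_1-\kappa_2},\qquad\ell\sim\frac\varepsilon{\kappa_3-\kappa_2},\qquad\frac{\ell_1}\ell\to\nu .$$

Up to a uniform error $o(\ell)$, the integrand in (4.7) is a triangle with base $\sim\ell$ and height $\sim(\kappa_1-\kappa_3)\nu\ell$. Thus $\hat\delta\sim\frac12\nu(\kappa_1-\kappa_3)\ell^2$.

$\star$ *Case $P_->P_+$.* For small $\delta$ we are in case (b), so $\ell_1=0$. The function $z\mapsto G'(e^z)$ vanishes at $0$ and $\ell$. On $[0,\ell]$, its second derivative tends to

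$$-(\beta-1)^2(K_2-P_+)-(\theta+1)^2(P_+-K_3)=-H .$$

Hence $\hat\delta\sim H\ell^3/12$.

$\star$ *Case $P_-=P_+$.* We are in case (a). With $\varepsilon=Q-P$,

$$G'(e^z)=\varepsilon e^{(\beta-1)z}-\tfrac12Hz^2+O(z^3).$$

So $\varepsilon\sim H\ell^2/2$ and $\ell_1=O(\varepsilon)=o(\ell)$. Hence $\hat\delta\sim\varepsilon\ell-H\ell^3/6\sim H\ell^3/3$. $\square$

**Remark 5.1.** By (4.7), the net cost of a round is the area enclosed by the graphs of the marginal values. A lens of width $\ell$ has area of order $\ell^3$, and a triangle has area of order $\ell^2$. A single player cannot produce a non-degenerate triangle, because all his switches change the curvature in the same direction. This is the content of Step 2 in the proof of Theorem 3.1.

### 5.2 The limiting process

Assume $P_-<P_+$. Let $\mathbb T$ be the union of the three rays

$$\{1\}\times(-\infty,0],\qquad\{2\}\times(-\infty,0],\qquad\{3\}\times[0,\infty),$$

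with their origins identified and with the path metric. For a function $f=(f_1,f_2,f_3)$ on $\mathbb T$, put $\mathcal Af=\mu_sf_s'+\frac12a_sf_s''$ on ray $s$. Let $\mathbb D$ consist of the functions that are $C^2$ on each closed ray, have $f,\mathcal Af\in C_0(\mathbb T)$, and satisfy

$$\nu f_1'(0)+(1-\nu)f_2'(0)=f_3'(0). \tag{5.2}$$

The operator $(\mathcal A,\mathbb D)$ generates a Feller diffusion on $\mathbb T$ (see [10]). This is the *Walsh diffusion* with weights

$$(w_1,w_2,w_3)=\Big(\frac\nu2,\ \frac{1-\nu}2,\ \frac12\Big).$$

As for any Feller generator, the martingale problem has a unique solution for each starting point [9, Theorem 4.4.1].

We also use Tsirelson's theorem [17], in the form proved in [2]:

> Let $M^1,M^2,M^3$ be continuous non-negative processes, adapted to a Brownian filtration and starting from $0$. Suppose that at most one of them is non-zero at each time, and that their pairwise differences are local martingales. Then all three vanish identically.

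Put $Z=\log(Y/y_3)$. Pair 4 is left instantly, so we can represent the optimal play by

$$\Xi_t^\delta=\begin{cases}(I_t,\ \min(Z_t,0)),&I_t\in\{1,2\},\\ (3,\ \max(Z_t-\ell,0)),&I_t=3.\end{cases}$$

This collapses the band $[y_3,y_2]$ to the vertex. The second coordinate of $\Xi^\delta$ differs from $Z$ by at most $\ell$.

**Theorem 5.2.** *Consider the games of Theorem 4.1 or Proposition 4.1 with $P_-<P_+$, and let $\delta\downarrow0$.*

1. *$\Xi^\delta$ converges in law in $C([0,\infty),\mathbb T)$ to the Walsh diffusion started at the vertex.*
2. *There is no sequence $\delta_k\downarrow0$ along which the processes $\Xi^{\delta_k}$, driven by the same $W$, converge in probability in that space.*

**Proof.** **1.** Every switch at a positive time occurs while $\Xi^\delta$ is at the vertex. So $\Xi^\delta$ is continuous, and its modulus of continuity is at most twice that of $Z$. The coefficients of $Z$ are bounded, hence the family is tight. Also $\Xi_0^\delta$ tends to the vertex.

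Let $f\in\mathbb D$. By interpolation, $f_s'$ and $f_s''$ vanish at infinity. Extend each $f_s$ to a $C^2$ function on $\mathbb R$ which vanishes at infinity together with these derivatives. Set

$$\tilde f_1=f_1,\qquad\tilde f_2=f_2+f_1(\ell_1)-f_2(\ell_1),\qquad\tilde f_3=f_3+\tilde f_2(\ell)-f_3(\ell).$$

The added constants are $O(\ell)$. At positive times, $\tilde f_{I_t}(Z_t)$ does not jump at the transitions $1\to2$ and $2\to4\to3$. At the transition $3\to1$, its jump is the deterministic number

$$\tilde f_1(0)-\tilde f_3(0)=-\ell\big[\nu f_1'(0)+(1-\nu)f_2'(0)-f_3'(0)\big]+o(\ell)=o(\ell).$$

Here we used $\ell_1/\ell\to\nu$ and (5.2).

The expected number of jumps up to time $t$ is at most $e^{rt}\mathcal N=O(1/\ell)$. Their sum therefore tends to zero in $L^1$. Itô's formula and the uniform continuity of $f_s,f_s',f_s''$ give

$$f(\Xi_t^\delta)-f(\Xi_0^\delta)-\int_0^t\mathcal Af(\Xi_u^\delta)\,du=\int_0^t\sqrt{a_{I_u}}\,f_{I_u}'(Z_u)\,dW_u+R_t^\delta,\qquad\mathbb E|R_t^\delta|\to0. \tag{5.3}$$

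The left side is a bounded continuous functional of the path. So every limit law solves the martingale problem for $(\mathcal A,\mathbb D)$, and uniqueness gives the convergence.

**2.** Suppose that $\Xi^{\delta_k}\to\Xi$ in probability. Then $\Xi$ is $\mathbb F$-adapted. By (5.3), it solves the martingale problem with respect to $\mathbb F$.

On ray $s$, let $h_s$ solve $\mathcal Ah_s=0$, with value $0$ and outward derivative $1/w_s$ at the vertex. Extend $h_s$ by zero to the other rays. It is positive exactly on the open ray $s$.

Each difference $h_s-h_{s'}$ satisfies (5.2) and is annihilated by $\mathcal A$. After a cut-off far from the vertex, it belongs to $\mathbb D$. Hence $h_s(\Xi)-h_{s'}(\Xi)$ is an $\mathbb F$-local martingale.

Tsirelson's theorem, applied to $M^s=h_s(\Xi)$, shows that $\Xi$ never leaves the vertex. This contradicts part 1. $\square$

## 6. Numerical illustration

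Take $r=1$, the costs (4.3), and the following coefficients.

| pair | $\psi_s$ | $a_s$ | $K_s$ |
|---|---|---|---|
| $1=(1,1)$ | $0$ | $1$ | $1$ |
| $2=(2,1)$ | $1/3$ | $1/3$ | $3/2$ |
| $3=(1,2)$ | $1/7$ | $8/7$ | $7/6$ |
| $4=(2,2)$ | $-1/4$ | $1/2$ | $4/5$ |

Then $\alpha=\beta=2$, $\theta=1$, and $P_-=11/9<P_+=23/18$. All the inequalities in (4.1) are strict, so the square-root case contains an open set of coefficients. We find $y_*=4c$ and $\nu=1/3$.

With $\lambda=y_2/y_3>1$, the formulas of Theorem 4.1 become rational:

$$\frac\delta c=\frac{(\lambda-1)^2(8\lambda^3+\lambda^2-2\lambda-1)}{27\lambda^4},\qquad\frac{y_1}{y_3}=\frac{9\lambda^3}{4\lambda^3+6\lambda^2-1},\qquad\rho=\lambda^{-3}.$$

The next table compares the exact renewal factor $1/(1-\rho)$ with its equivalent from Theorem 5.1.

| $\lambda$ | $\delta/c$ | $y_1/y_3$ | $1/(1-\rho)$ | $\frac{\sqrt2}9\sqrt{c/\delta}$ |
|---|---|---|---|---|
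| $2$ | $1.46\cdot10^{-1}$ | $1.3091$ | $1.14$ | $0.41$ |
| $1.1$ | $2.19\cdot10^{-3}$ | $1.0341$ | $4.02$ | $3.36$ |
| $1.01$ | $2.22\cdot10^{-5}$ | $1.0033$ | $34.0$ | $33.3$ |
| $1.001$ | $2.22\cdot10^{-7}$ | $1.0003$ | $334$ | $333$ |

**Interpretation.** At $y_*$, the whole profit stream is worth at most $6c$. Yet each player pays asymptotically $\frac{\sqrt2}9c^{3/2}\delta^{-1/2}$, and the two bills almost cancel.

In the limit, the play is in the pair $(1,2)$ whenever the state is above $y_*$. Each excursion below $y_*$ is spent entirely in $(1,1)$ or entirely in $(2,1)$, with relative weights $1/3$ and $2/3$. Neither player randomizes for any $\delta>0$, but the limiting play cannot be realized as a solution adapted to the driving Brownian motion.

## 7. Conclusion

The no-free-loop condition has a quantitative counterpart in the geometric Brownian model. For solutions with a bounded number of thresholds, optimal play makes $O(\Delta^{-1/2})$ discounted switches. This rate is attained with two regimes per player, whereas a single player obeys the cube-root bound. In our square-root examples the value is stable as the loop becomes free, but the payments diverge and the play has only a weak limit, a Walsh diffusion.

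Theorem 3.1 takes the number of thresholds as given, and the limit theorems concern only the games of Section 4. We have not determined which diffusions on graphs arise as limits of optimal play with more regimes.
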